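# Finite-Memory Control and Learning in Markov Decision Processes under Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Markov Decision Processes (MDPs) in which the cumulative expenditure of each of $M$ resources must never exceed its cumulative supply. We ask how much average reward is lost when the agent has only $N$ memory states. For a nondegenerate problem with rational costs, the loss decays faster than every power of $N$. We show that for almost all real costs it decays polynomially, and we find the exponent. Suppose that the MDP has $S$ states and positive transition probabilities, and that $m\ge1$ constraints bind. When the MDP is known, the least possible loss is $N^{-1/m-2/(S+1)+o(1)}$.

When the MDP is unknown, we give a learning rule with loss $N^{-1/m-1/S+o(1)}$. This rate is optimal for every $m$ if and only if the Minkowski form of the Kakeya conjecture holds in $\mathbb R^S$. In particular, it is optimal for $S\le3$. For every $S\ge2$ we show, unconditionally, that learning has a strictly worse exponent than control.

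## 1. Introduction

An agent that controls an MDP often draws on resources that arrive at a fixed rate, and it cannot spend what it has not yet received. Singh, Gupta and Shroff (2020) call this a *hard constraint*. They store the unspent supply in a bounded buffer and implement the resulting policy as a finite-state controller. This is possible when the net costs are commensurable. For general real costs, however, even a bounded buffer takes infinitely many values. An agent with finite memory must then forget part of what it owns, and since it cannot risk a violation, it must always round down. *How much average reward does an agent with $N$ memory states have to give up?*

For example, take a wireless node with two channel states and a battery that charges at a constant rate. Its transmission energies depend on the channel gains and have no reason to be commensurable. Rounding the battery level to one of $N$ equally spaced values loses about $1/N$ per step. We will see that the best controller loses about $N^{-5/3}$ if it knows the channel statistics, and about $N^{-3/2}$ if it does not.

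We study both situations:

a) **Known MDP**: the controller is designed for given transition probabilities.

b) **Unknown MDP**: one controller must serve a family of MDPs, so anything it learns must also fit in its $N$ states.

### 1.1 Previous Works

**Hard Constraints**: We use the model of Singh et al. (2020), and their device of refilling the buffer with cheap actions. Finite-memory strategies for energy MDPs with integer costs are studied by Brázdil et al. (2016) and Dantam and Mayr (2024). McMahan and Zhu (2024) treat real costs over a finite horizon by rounding the cumulative cost to a uniform grid. In our setting such rounding gives the exponent $1/m$ (Remark 4). Steering a budget by perturbing an optimal solution of a linear program is used by Flajolet and Jaillet (2015) and Kumar and Kleinberg (2022). The potential in our lower bound is a version of the progress measures for energy games (Brim et al., 2011).

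**Learning with Finite Memory**: Leighton and Rivest (1986) determine how well a finite automaton can estimate a probability. Křetínský et al. (2018) construct finite-memory learners for mean payoff in unknown MDPs. We know of no earlier work that determines the loss of $N$-state controllers for generic real costs, or that relates it to Kakeya sets.

### 1.2 Contributions

The results below hold for almost all rewards and costs such that $m\ge1$ constraints bind.

#### Control with Known MDP

1. We propose the controller COUNT-HARD. It stores integer visit counts, and occasionally replaces them by other counts of almost exactly the same cost. Its loss is $N^{-1/m-2/(S+1)+o(1)}$.

2. We show that no controller, deterministic or randomized, has a better exponent.

#### Learning an Unknown MDP

1. If the transition probabilities are uncertain in $j$ directions, COUNT-HARD attains the exponent $1/m+2/(S+1+j)$. A single rule, LEARN-HARD, attains $1/m+1/S$ with no prior knowledge of them.

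2. Any controller that does better yields a counterexample to the Kakeya conjecture in $\mathbb R^{j+1}$. Hence the exponent is exact for every $S$ when $j\le2$.

3. For larger $j$ our matching lower bound is conditional. This cannot be avoided: we turn any counterexample to the conjecture into better learning controllers when $m$ is large.

4. We leave open the case of MDPs with some zero transition probabilities, and whether the conjecture is needed when $m$ is small.

## 2. Preliminaries

The state set $\mathcal S$ and action set $\mathcal A$ are finite, $S=|\mathcal S|$, and the transition probabilities are $p(s,a,s')$. The reward $r(s,a)$, cost $c(s,a)\in\mathbb R^M$ and supply rate $c^{ub}\in\mathbb R^M$ are known. Write $g:=c^{ub}-c$, and choose units so that $|r|,|g_i|\le1$. The hard constraints are
$$\sum_{t\le \ell} g(s_t,a_t)\ge0\quad\text{for all }\ell,\ \text{almost surely}.\tag{1}$$
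We call the left side the *stock*. Vector inequalities are coordinatewise, and $|\cdot|$ is the Euclidean norm.

Let $\mathbb R^S_0$ consist of the vectors in $\mathbb R^S$ with sum zero, and let $e_s$ and $e_{s,a}$ denote unit vectors. For $k\in\mathbb R^{\mathcal S\times\mathcal A}$ put
$$\tau k:=\sum_{s,a}k(s,a),\qquad Y_pk:=\sum_{s,a}k(s,a)\big(e_s-p(s,a,\cdot)\big)\in\mathbb R_0^S .$$
The optimal average reward under average cost constraints is (Altman, 1999)
$$r^*(p)=\max\Big\{\langle\mu,r\rangle:\ \mu\ge0,\ \tau\mu=1,\ Y_p\mu=0,\ \sum_{s,a}\mu(s,a)g(s,a)\ge0\Big\}.\tag{2}$$

**Definition 1** *An $N$-state controller $\phi$ has a memory set $\mathcal Q$ with $|\mathcal Q|\le N$ and an initial memory $q_1$. At time $t$ it observes $s_t$ and draws $(a_t,q_{t+1})$ from a distribution $\phi(\cdot\mid q_t,s_t)$. It is* safe *if (1) holds from every initial state. Its* loss, *with $s_1$ uniformly distributed, is*
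$$\Delta(\phi,p):=r^*(p)-\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t\le T}r(s_t,a_t).$$

The letter $C$ denotes positive constants that may change from line to line. They depend on the problem, but not on the controller or on the parameters $N,n,T$.

## 3. Problems Studied

### 3.1 Control with Known MDP

For a set $\mathcal P$ of transition probabilities, let
$$\Delta_N(\mathcal P):=\inf_{\phi}\ \sup_{p'\in\mathcal P}\Delta(\phi,p'),\tag{3}$$
where $\phi$ ranges over safe $N$-state controllers. The first problem is to determine $\Delta_N(\{p\})$.

### 3.2 Learning an Unknown MDP

Fix a nominal MDP $p$, a subspace $H\subseteq\mathbb R^S_0$ of dimension $j$, and a small radius $\rho>0$. From now on,
$$\mathcal P:=\big\{p':\ p'(s,a,\cdot)-p(s,a,\cdot)\in H\text{ and }|p'(s,a,\cdot)-p(s,a,\cdot)|\le\rho\text{ for all }s,a\big\}.$$
The case $j=0$ is the first problem. When $j=S-1$, the set $\mathcal P$ is a full neighbourhood of $p$, and (3) is the local minimax loss of learning. Section 4.2 removes the need for a nominal MDP.

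### 3.3 List of Assumptions Made

**Assumption 1** *All transition probabilities $p(s,a,s')$ are positive.*

**Assumption 2** *There is $g_{\min}>0$ such that every state $s$ has a* cheap *action $a$ with $g(s,a)\ge g_{\min}\mathbf 1$.*

**Assumption 3** *There are sets $I\subseteq\mathcal S\times\mathcal A$ and $J\subseteq\{1,\dots,M\}$, with $m:=|J|\ge1$, for which the following hold. Let $Gk:=\sum_{(s,a)\in I}k(s,a)g_J(s,a)$.*

*(i) The map $\Phi_p:=(\tau,Y_p,G):\mathbb R^I\to\mathbb R\times\mathbb R_0^S\times\mathbb R^J$ is invertible. In particular $|I|=S+m$.*

*(ii) The vector $\mu_p:=\Phi_p^{-1}(1,0,0)$ has positive entries, and $\bar g:=\sum_I\mu_p(s,a)g(s,a)$ has $\bar g_i>0$ for $i\notin J$.*

*(iii) For some $h\in\mathbb R_0^S$ and $\lambda\in(0,\infty)^J$, the gap*
$$\gamma(s,a):=r^*(p)-r(s,a)-\langle\lambda,g_J(s,a)\rangle+h(s)-\sum_{s'}p(s,a,s')h(s')\tag{4}$$
*is zero on $I$ and positive off $I$.*

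Thus (2) has a unique nondegenerate optimum, with support $I$ and binding constraints $J$. By (i), the equations $\gamma=0$ on $I$ determine $(r^*,h,\lambda)$ continuously from the data. Assumption 3 therefore survives small perturbations, with the same $I$ and $J$.

We always take $\rho\le\rho_0$. Here $\rho_0=\rho_0(p,r,g)\le1$ is so small that Assumptions 1 and 3 hold on $\mathcal P$ with uniform margins and Lemma 11 below applies.

The last assumption says that the costs have no unusually good integer relations. Let $Y'$ and $Y''$ be the orthogonal projections of $Y_p$ onto $H$ and onto its complement in $\mathbb R^S_0$. For $n\in\mathbb N$ put $\nu:=(S+1+j)/2$, $\eta:=n^{-\nu/m}$, and
$$[k]_n:=\max\Big\{\frac{|\tau k|}{n},\frac{|Y'k|}{n},\frac{|Y''k|}{\sqrt n}\Big\},\qquad \|k\|_n:=\max\Big\{[k]_n,\frac{|Gk|}{\eta}\Big\}.\tag{5}$$
The volume of the unit ball of $\|\cdot\|_n$ in $\mathbb R^I$ is a constant multiple of $n^\nu\eta^m=1$.

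**Assumption 4** *As $n\to\infty$, $\ \min_{k\in\mathbb Z^I\setminus\{0\}}\|k\|_n\ge n^{-o(1)}$.*

The following is proved in Appendix E.

**Lemma 2** *Fix $H$, and fix $p$ satisfying Assumption 1.*

*(a) For almost every $(r,g)$ satisfying Assumption 2, conditions (i)–(iii) hold for some $I,J$. If $J\ne\emptyset$, Assumption 4 holds as well.*

*(b) For $H=\mathbb R_0^S$, Assumption 4 is equivalent to the following condition, which does not involve $p$:*
$$\min_{k\in\mathbb Z^I\setminus\{0\}}\max\{|k|/n,\ n^{S/m}|Gk|\}\ge n^{-o(1)}.\tag{6}$$
*Almost every $g$ satisfies (6) for all $I$ and nonempty $J$ with $|I|=S+|J|$.*

*(c) Let Assumption 3 hold with $m=1$, let $H$ be $\{0\}$ or $\mathbb R_0^S$, and let $p$ have algebraic entries. Then Assumption 4 holds if the entries of $G$ are algebraic and linearly independent over $\mathbb Q$.*

## 4. COUNT-HARD: A Finite-Memory Controller

**Steering**: Let $\pi^*(a|s)\propto\mu_p(s,a)$ be the optimal stationary policy. Solving its Poisson equation gives $v:\mathcal S\to\mathbb R^M$ such that
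$$f(s,a):=g(s,a)+\sum_{s'}p(s,a,s')v(s')-v(s)$$
satisfies $\sum_a\pi^*(a|s)f(s,a)=\bar g$ for every $s$. For $z\in\mathbb R^J$ let $\hat z=z/|z|$, with $\hat 0=0$, and put
$$\pi_z(a|s):=\pi^*(a|s)\big(1-\alpha\langle f_J(s,a),\hat z\rangle\big).\tag{7}$$
Here $\alpha>0$ is a small constant. Since $\bar g_J=0$, this is a policy, and it uses only pairs in $I$.

**The Ledger**: Let $B:=\lceil\log^2n\rceil$. The controller maintains a lower bound on its stock, called the *ledger*. It equals $B+z_i$ for $i\in J$ and $B-y_i$ for $i\notin J$. For a small constant $\zeta>0$, it evolves by
$$z_{t+1}=z_t+g_J(s_t,a_t)-w_t,\qquad y_{t+1,i}=\zeta\Big\lceil\frac{(y_{t,i}-g_i(s_t,a_t))^+}{\zeta}\Big\rceil,\tag{8}$$
where $w_t\ge0$ is an amount that the controller chooses to forget. Write $\omega_t:=\max\{|z_t|,\|y_t\|_\infty\}$. A *refill* consists of $\lceil2B/g_{\min}\rceil$ cheap actions.

**Jumps**: The vector $z$ is stored exactly, as $z=Gk$ with $k\in\mathbb Z^I$. Let $L\ge1$ be the least number such that every point of $\mathbb R^I$ is within $\|\cdot\|_n$-distance $L$ of $\mathbb Z^I$. A *jump* replaces $k$ by an integer vector $k'$ within distance $L$ of $\Phi_p^{-1}(0,0,Gk-L\eta\mathbf 1)$. Then
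$$[k']_n\le L,\qquad 0\le Gk-Gk'\le2L\eta\mathbf 1.\tag{9}$$

> **Algorithm 1** COUNT-HARD
>
> **Input:** nominal MDP $p$, subspace $H$, integer $n$.
>
> **Repeat forever:**
>
> 1. Refill. Set $k:=0$ and $y:=0$.
> 2. **While** $\max\{|Gk|,\|y\|_\infty\}\le B-1$:
>    - Observe $s$ and play $a\sim\pi_{Gk}(\cdot|s)$.
>    - Set $k:=k+e_{s,a}$ and update $y$ by (8).
>    - If $[k]_n>L+B$, jump.

### 4.1 Performance of COUNT-HARD

The following is proved in Appendix A.

**Theorem 3** *Under Assumptions 1–4, COUNT-HARD is safe and has at most $n^{\nu+o(1)}$ memory states. Uniformly over $p'\in\mathcal P$, initial states and horizons $T$,*
$$Tr^*(p')-\mathbb E\sum_{t\le T}r(s_t,a_t)\le C\log^2n+T\,n^{-1-\nu/m+o(1)}.\tag{10}$$
*Taking $n=N^{1/\nu-o(1)}$ gives*
$$\Delta_N(\mathcal P)\le N^{-\frac1m-\frac2{S+1+j}+o(1)}.$$

**Remark 4** The same analysis covers two simpler designs that store $z$ directly. If $g$ is rational, nothing about $z$ need be forgotten. Then $O(B^M)$ states give loss $Ce^{-B/C}$, which is the exponential behaviour in $B$ described by Singh et al. (2020). For arbitrary $g$, rounding $z$ down to a uniform grid at every step gives loss at most $N^{-1/m+o(1)}$.

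### 4.2 Learning Without a Nominal MDP

Fix $(r,g)$, and let $\mathcal R$ be the open set of all $p$ satisfying Assumptions 1 and 3. Define the distance between two MDPs as the largest Euclidean distance between corresponding rows. Choose $p_1,p_2,\ldots\in\mathcal R$ such that the open balls of radius $\rho_l/2$ about $p_l$ cover $\mathcal R$, where $\rho_l:=\rho_0(p_l,r,g)$.

For $l\le\log N$, let $\phi_l$ be COUNT-HARD for $p_l$ and $H=\mathbb R_0^S$, tuned to a budget of $N/(2\log N)$ states. If the budget is too small for this, $\phi_l$ plays only cheap actions.

**LEARN-HARD** repeats the following cycle, with $T_0:=\lceil\log^2N\rceil$.

1. Play $\lceil T_0/g_{\min}\rceil$ cheap actions. Then play $T_0$ uniformly random actions and form the empirical MDP $\hat p$.
2. Select the least $l\le\log N$ for which $\hat p$ is within $3\rho_l/4$ of $p_l$. If there is none, take $l=1$.
3. Run $\phi_l$ from its initial memory, stopping after each step with probability $N^{-3}$.

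The following is proved in Appendix B.

**Theorem 5** *Let $g$ satisfy Assumption 2, and satisfy (6) for all $I$ and nonempty $J$ with $|I|=S+|J|$. For large $N$, LEARN-HARD is a safe $N$-state controller. For every $p\in\mathcal R$ its loss is at most $N^{-1/m-1/S+o(1)}$, where $m$ is the number of constraints that bind at $p$.*

## 5. Achievable Losses

Over $n$ steps the visit counts drift along a line and fluctuate by about $\sqrt n$ around it. A controller that forgets very little needs a separate memory state for each likely count vector in this tube. The direction of the tube depends on the MDP, so a learner needs a tube in every direction. It can save memory by making the tubes overlap, and the possible extent of such overlap is the Kakeya problem.

A *Besicovitch set* is a compact subset of $\mathbb R^D$ that contains a unit segment in every direction. Let $\mathsf K(D)$ be the conjecture that every such set has lower Minkowski dimension $D$. It is trivial for $D=1$. Davies (1971) for $D=2$, and Wang and Zahl (2025, Theorem 1.1) for $D=3$, proved the stronger statement that the Hausdorff dimension is $D$. A recent preprint (OpenAI, 2026) announces the case $D=4$, which we do not use.

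Let $\kappa_D(\delta)$ be the least number of balls of radius $\delta$ whose union contains a translate of $\{u(1,\theta):0\le u\le1\}$ for every $\theta\in[-1,1]^{D-1}$. For a function $b$ on this cube, write
$$X_b:=\{(u,b(\theta)+u\theta):\ 0\le u\le1,\ \theta\in[-1,1]^{D-1}\}.$$
The next lemma is standard, and Appendix E includes a proof.

**Lemma 6** *(a) For each $\delta\le1$ there is $b$, with values in $[0,1]^{D-1}$, such that $C\kappa_D(\delta)$ balls of radius $\delta$ cover $X_b$.*

*(b) $\mathsf K(D)$ holds if and only if $\kappa_D(\delta)\ge\delta^{-D+o(1)}$ as $\delta\to0$.*

Our lower bound is proved in Appendix C.

**Theorem 7** *Let Assumptions 1–4 hold and fix $\epsilon>0$. For all large $n$, a safe $N$-state controller with loss at most $n^{-1-\nu/m-\epsilon}$ throughout $\mathcal P$ must have*
$$N\ge C^{-1}\,n^{S/2}\,\kappa_{j+1}(n^{-1/2}).\tag{11}$$

Under $\mathsf K(j+1)$, the right side of (11) is at least $n^{\nu-o(1)}$. Taking $n=\lceil N^{1/\nu+\epsilon}\rceil$ and letting $\epsilon\downarrow0$ matches Theorem 3.

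**Corollary 8** *Let Assumptions 1–4 hold. If $j\le2$, or more generally if $\mathsf K(j+1)$ holds, then*
$$\Delta_N(\mathcal P)=N^{-\frac1m-\frac{2}{S+1+j}+o(1)}.$$

The case $j=0$ solves the problem of Section 3.1. For $S\ge2$, a full neighbourhood of $p$ contains a class with $j=1$. So for almost all costs the exponent of learning is strictly smaller than that of control.

Finally, Appendix D shows that the conjecture is necessary.

**Theorem 9** *Fix $S$ and let $H=\mathbb R^S_0$. The formula*
$$\Delta_N(\mathcal P)=N^{-\frac1m-\frac1S+o(1)}$$
*holds for all $S$-state problems satisfying Assumptions 1–4 if and only if $\mathsf K(S)$ holds. If $\mathsf K(S)$ is false, the formula fails for every such problem with $m\ge m_0(S)$, for some finite $m_0(S)$.*

## Appendix A. Proof of Theorem 3

### Preliminary Results

Let $K_t:=\sum_{u\le t}e_{s_u,a_u}$ be the vector of visit counts. Under any policy on an MDP $p'$,
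$$Y_{p'}K_t=e_{s_1}-e_{s_{t+1}}+\sum_{u\le t}\big(e_{s_{u+1}}-p'(s_u,a_u,\cdot)\big).$$
The sum is a martingale with bounded increments. The maximal Azuma–Hoeffding inequality gives
$$\mathbb P\Big(\max_{t\le n}|Y_{p'}K_t|>\xi\sqrt n\Big)\le Ce^{-\xi^2/C}.\tag{12}$$

**Lemma 10** *Let $x:\mathcal Q\to\mathbb R^J$ be any function, and put $w_t:=x(q_t)+g_J(s_t,a_t)-x(q_{t+1})$. With $r^*,\gamma,\lambda,h$ those of the true MDP,*
$$\mathbb E\sum_{t\le T}\big(r^*-r(s_t,a_t)\big)=\mathbb E\sum_{t\le T}\big(\gamma(s_t,a_t)+\langle\lambda,w_t\rangle\big)+\mathbb E\big[\langle\lambda,x(q_{T+1})-x(q_1)\rangle+h(s_{T+1})-h(s_1)\big].$$

**Proof** Sum (4) along the trajectory, take expectations, and telescope. ∎

The next lemma is a drift bound in the manner of Hajek (1982).

**Lemma 11** *There are $\alpha,\zeta,\rho_0,\beta>0$ with the following property. Let $p'\in\mathcal P$, let $a_t\sim\pi_{z_t}(\cdot|s_t)$ for all $t$, and let (8) hold with any adapted $w_t$ satisfying $|w_t|\le\zeta$. Then, from every initial condition,*
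$$\mathbb E\,e^{\beta\omega_t}\le C\big(1+e^{\beta\omega_1-t/C}\big).$$

**Proof** If $Y_pk=0$, then $\sum_Ik(s,a)f_J(s,a)=Gk$. Since $\Phi_p$ is onto, the vectors $f_J(s,a)$, $(s,a)\in I$, span $\mathbb R^J$.

For $t\ge2$ let $\mathcal F_t$ be the history just before $s_t$ is drawn. Given $\mathcal F_t$, every state has probability at least $1/C$. So (7) gives
$$\mathbb E[\langle f_J(s_t,a_t),\hat z_t\rangle\mid\mathcal F_t]=-\alpha\,\mathbb E\Big[\sum_a\pi^*(a|s_t)\langle f_J(s_t,a),\hat z_t\rangle^2\,\Big|\,\mathcal F_t\Big]\le-\alpha/C$$
whenever $z_t\ne0$. It also gives $\mathbb E[f_i(s_t,a_t)\mid\mathcal F_t]\ge\bar g_i-C\alpha$ for $i\notin J$. Fix $\alpha$ so small that (7) is nonnegative and the last bound is at least $\bar g_i/2$.

Put $v_t:=\mathbb E[v(s_t)\mid\mathcal F_t]$ and $D_t:=g(s_t,a_t)+v_{t+1}-v_t$. Then
$$\mathbb E[D_t\mid\mathcal F_t]=\mathbb E[f(s_t,a_t)\mid\mathcal F_t]+O(\rho_0).$$
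Consider the following processes, all of which have bounded increments.

- For $V_t=|z_t+v_{t,J}|$, we have $V_{t+1}-V_t\le\langle D_{t,J},\hat z_t\rangle+\zeta+C/|z_t|$.
- For $V_t=y_{t,i}-v_{t,i}$, we have $V_{t+1}-V_t\le-D_{t,i}+\zeta$ whenever $y_{t,i}\ge1$.

For small $\zeta$ and $\rho_0$, each process has conditional drift at most $-1/C$ whenever it exceeds a constant. A second-order expansion of the exponential then gives, for small $\beta$,
$$\mathbb E[e^{\beta V_{t+1}}\mid\mathcal F_t]\le e^{-1/C}e^{\beta V_t}+C.$$
Iterate this inequality and add the bounds for the different processes. ∎

### Feasibility

A refill increases every stock and leaves it at least $2B$, so the ledger is then a lower bound on the stock. By (8) and (9) it remains one. Outside refills, an action is taken only when $\omega_t\le B-1$, and then every stock is at least $1$. Since $|g_i|\le1$, (1) holds.

### Number of Memory States

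Let $\ell_1\le\dots\le\ell_{|I|}$ be the successive minima of $\mathbb Z^I$ in the norm $\|\cdot\|_n$. By Minkowski's second theorem (Cassels, 1959), their product is at most $2^{|I|}$ divided by the volume of the unit ball. It is therefore at most $C$.

Assumption 4 says that $\ell_1\ge n^{-o(1)}$, so $\ell_{|I|}\le n^{o(1)}$. Rounding coordinates with respect to $|I|$ independent integer vectors of norm at most $\ell_{|I|}$ shows that $L=n^{o(1)}$.

A stored $k$ satisfies $[k]_n\le L+B$ and $|Gk|\le B$. By volume comparison there are at most $C(L+B)^Sn^\nu B^m$ such integer vectors. There are at most $CB^{M-m}$ values of $y$, and $CB$ refill states. The total is at most $n^{\nu+o(1)}$.

### Bounding the Loss

Call the period between two refills a *run*. Apply Lemma 10 with $x(q)=z$ during runs and $x(q)=0$ during refills. During a run $\gamma=0$. Each refill contributes $O(B)$, as do the last step of each run and the boundary term. Hence
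$$\mathbb E\sum_{t\le T}(r^*-r)\le CB\,\mathbb E[\text{refills begun by time }T]+CL\eta\,\mathbb E[\text{jumps by time }T].\tag{13}$$

For large $n$, (9) gives $|w_t|\le\zeta$ at jumps, so Lemma 11 applies to a run continued indefinitely. A run starts with $\omega=0$. It therefore ends within $n^{S+1}$ steps with conditional probability at most $Cn^{S+1}e^{-\beta B}$, which is smaller than every power of $1/n$. At most $Tn^{-S-1}$ longer runs are completed by time $T$, and at most $T$ runs are begun. The expected number of refills is thus at most $1+CTn^{-S-1}$.

After a jump or a refill we have $[k]_n\le L$. Restart the counts $K_t$ at that moment. For $t\le n$ we have $\tau K_t\le n$ and $|Y'K_t|\le2n$. Also $|Y''K_t|\le|Y_{p'}K_t|$, because $Y_p-Y_{p'}$ takes values in $H$. By (12), the run makes its next jump within $n$ steps with conditional probability at most $Ce^{-B^2/C}$. Counting as before, the expected number of jumps is at most $CT/n$.

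Substitute both bounds into (13). Since $\nu/m\le S$, we obtain (10). ∎

## Appendix B. Proof of Theorem 5

Step 1 and each $\phi_l$ are safe when started with zero stock, so their concatenation is safe. Step 1 needs $(\log N)^{O(1)}$ memory states, and the $\phi_l$ together need at most $N/2$.

Fix $p\in\mathcal R$, and choose $l_0$ such that $p$ is within $\rho_{l_0}/2$ of $p_{l_0}$. At each exploration step, every pair $(s,a)$ has conditional probability at least $1/C$. By the Azuma–Hoeffding inequality, $\hat p$ is within $\min_{l\le l_0}\rho_l/4$ of $p$ except with probability $Ce^{-T_0/C}$.

When $\hat p$ is this accurate and $N$ is large, the selected index satisfies $l\le l_0$, and $p$ is within $\rho_l$ of $p_l$. Then $p$ and $p_l$ have the same $m$, and (10) applies to $\phi_l$ by Lemma 2(b).

The duration of Step 3 is independent of the trajectory and has mean $N^3$. From any initial state, the expected sum of $r^*-r$ over one cycle is therefore at most
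$$N^3\cdot N^{-1/m-1/S+o(1)}+C\log^2N+CN^3e^{-T_0/C}.$$
Cycle lengths are i.i.d. with mean at least $N^3$. Dividing by $N^3$ and using $1/m+1/S\le2$ proves the theorem. ∎

## Appendix C. Proof of Theorem 7

We attach a stock level to each memory state, convert these levels into a set of at most $CN$ integer vectors, and show that this set is dense along a tube of every slope.

### The Stock Known to a Memory State

Discard unreachable memory states. Let $x(q)$ be the coordinatewise infimum of $\sum_{u<t}g_J(s_u,a_u)$ over all positive-probability histories, of any length, that end with $q_t=q$. Safety gives $x(q)\ge0$.

By Assumption 1, any state can follow any history. So $x$ does not depend on $p'\in\mathcal P$, and $x(q')\le x(q)+g_J(s,a)$ whenever $\phi(a,q'|q,s)>0$. Thus the vectors $w_t$ of Lemma 10 are nonnegative. Put $W_t:=\sum_{u\le t}w_u$.

For $\theta\in H$ with $|\theta|\le\rho$, define $p_\theta\in\mathcal P$ by $p_\theta(s,a,\cdot):=p(s,a,\cdot)+\theta$. Whatever actions are chosen,
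$$Y_{p_\theta}K_t=Y_pK_t-t\theta .$$

By Lemma 10, under $p_\theta$ the nonnegative quantity $\gamma(s_t,a_t)+\langle\lambda,w_t\rangle$ has long-run mean at most $\eta n^{-1-\epsilon}$. Some block of $n$ steps therefore has expected sum at most $2\eta n^{-\epsilon}$. Conditioning on the start of that block gives a pair $(q_\theta,s_\theta)$ from which the same bound holds.

Start the process at $(q_\theta,s_\theta)$, and let $\eta':=\eta n^{-\epsilon/2}$. Let $\mathcal G_\theta$ be the event that, for all $t\le n$,
$$(s_t,a_t)\in I,\qquad |W_t|\le\eta',\qquad |Y_pK_t-t\theta|\le A_0\sqrt n .$$
By Markov's inequality and (12), there is a constant $A_0$ such that $\mathbb P(\mathcal G_\theta)\ge1/2$ for all $\theta$ and all large $n$.

### From Memory States to Integer Vectors

On $\mathbb R^I\times\mathbb R^J$ use the norm
$$\|(k,u)\|_*:=\frac{|k|}n+\frac{|Y''k|}{\sqrt n}+\frac{|u|}{\eta'},$$
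and put $A:=A_0+3$. We claim that for large $n$,
$$\|(k,Gk)\|_*>2A\quad\text{for all }k\in\mathbb Z^I\setminus\{0\}.\tag{14}$$
Indeed, let $n':=\lceil n^{1+\epsilon m/(4\nu)}\rceil$. A vector violating (14) would have
$$\|k\|_{n'}\le C\max\{(n/n')^{1/2},\,n^{-\epsilon/4}\},$$
which Assumption 4 excludes for large $n$.

Define a metric on $\mathbb R^J$ by
$$d(x,x'):=\min_{k\in\mathbb Z^I}\|(k,\,x'-x-Gk)\|_* .$$
Let $Z$ be a maximal subset of $x(\mathcal Q)$ whose points are at mutual distance at least $1$. If $z\in Z$ and $d(z,x(q))\le A$, then by (14) there is exactly one integer vector $k=k_z(q)$ with
$$\|(k,\,x(q)-z-Gk)\|_*\le A.\tag{15}$$
Let $\mathcal E$ be the set of all these vectors $k_z(q)$.

Fix $q$. The pairs in (15) for two points $z\ne z'$ differ by $(k,z'-z-Gk)$, where $k=k_z(q)-k_{z'}(q)$. This difference has norm at least $d(z,z')\ge1$. A ball of radius $A$ contains at most $(2A+1)^{|I|+m}$ such separated points. Summing over $q$ gives
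$$|\mathcal E|\le CN.\tag{16}$$

Given $\theta$, choose $z\in Z$ with $d(z,x(q_\theta))<1$, and let $k_\theta$ attain this distance. On $\mathcal G_\theta$,
$$x(q_{t+1})=x(q_\theta)+GK_t-W_t,\qquad \|(K_t,-W_t)\|_*\le A_0+2 .$$
By the triangle inequality, $k_\theta+K_t$ satisfies (15) with $q=q_{t+1}$. Hence
$$k_\theta+K_t\in\mathcal E\quad\text{for all }t\le n,\text{ on }\mathcal G_\theta.\tag{17}$$

### The Counts Take Many Values

For every fixed $k\in\mathbb Z^I$, whatever the controller,
$$\mathbb P(K_t=k)\le Ct^{-(S-1)/2}.\tag{18}$$
To see this, draw in advance independent states $\xi_{s,a,l}\sim p_\theta(s,a,\cdot)$, and use $\xi_{s,a,l}$ as the successor on the $l$-th visit to $(s,a)$. On $\{K_t=k\}$,
$$\sum_{s,a}\ \sum_{l\le k(s,a)}e_{\xi_{s,a,l}}=\sum_{s,a}k(s,a)e_s-e_{s_1}+e_{s_{t+1}}.$$
The right side has only $S$ possible values. Since $k$ is fixed, the left side is a sum of independent multinomial vectors. One of them has at least $t/|I|$ trials, and its $S$ cell probabilities are bounded below. By Stirling's formula its atoms have mass at most $Ct^{-(S-1)/2}$. Conditioning on the other vectors proves (18).

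### Completing the Proof

By (18), for each $t\in[n/2,n]$ the vector $K_t$ takes at least $n^{(S-1)/2}/C$ values on $\mathcal G_\theta$. Values at different times are distinct, because $\tau K_t=t$.

Let $\Pi k:=(\tau k,Y'k)/n\in\mathbb R\times H$, and put
$$X:=\{\Pi k_\theta+u(1,\theta):\ \tfrac12\le u\le1,\ \theta\in H,\ |\theta|\le\rho\}.$$
Take a point of $X$, with parameters $u$ and $\theta$. Apply (17) at the times $t\in[n/2,n]$ with $|t-un|\le\sqrt n$. On $\mathcal G_\theta$, the image $\Pi(k_\theta+K_t)$ lies within $An^{-1/2}$ of our point. So at least $n^{S/2}/C$ elements of $\mathcal E$ are mapped within this distance of it.

By (16), a $3An^{-1/2}$-separated subset of $X$ has at most $CNn^{-S/2}$ points. Hence $CNn^{-S/2}$ balls of radius $n^{-1/2}$ cover $X$. After a fixed linear rescaling, $X$ contains all the segments required in the definition of $\kappa_{j+1}$. This proves (11). ∎

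## Appendix D. Proof of Theorem 9

If $\mathsf K(S)$ holds, apply Corollary 8. Suppose it fails, and identify $\mathbb R_0^S$ isometrically with $\mathbb R^{S-1}$. By Lemma 6 there is $\sigma>0$ such that, for arbitrarily small $\delta$, some $X_b\subset\mathbb R^S$ is covered by $C\delta^{\sigma-S}$ balls of radius $\delta$.

We use $X_b$ as the memory. The controller cannot afford to record which segment it is on, since that would undo the overlap. Instead it alternately adds and subtracts its visit counts, and so moves back and forth along a segment without knowing its slope.

### The Controller

Put
$$n:=\lceil\delta^{-2S-1}\rceil,\qquad F:=\lceil\delta^{1-S}\rceil,\qquad B:=\lceil\log^2n\rceil,$$
$$\mathcal K:=\big\{k\in\mathbb Z^I:\ |Gk|\le B,\ \operatorname{dist}\big((\tau k,Y_pk)/n,\,X_b\big)\le2\delta\big\}.$$
Volume comparison gives $|\mathcal K|\le CB^mn^S\delta^\sigma$.

Let $\Theta$ be a $\delta$-net of $[-1,1]^{S-1}$ with $|\Theta|\le CF$. For each $\theta\in\Theta$, choose an integer vector $k_\theta$ with $\tau k_\theta=0$, within $O(1)$ of $\Phi_p^{-1}(0,nb(\theta),0)$.

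A *trial* begins by drawing $\theta$ uniformly from $\Theta$ and setting $k:=k_\theta$ and $\chi:=1$. The value $\theta$ is not stored. The trial then repeats the following *pass*.

1. Refill, and set $y:=0$.
2. For $n$ steps, play $\pi_z$ with $z=\chi Gk$, set $k:=k+\chi e_{s,a}$, and update $y$ by (8).
3. Set $\chi:=-\chi$.

As soon as $k\notin\mathcal K$ or $\omega>B-1$, a new trial begins. Step 2 needs no clock, because it ends when $\tau k$ reaches $n$ or $0$.

Within a pass, $z$ obeys (8) with $w_t=0$. So the controller is safe, as in Appendix A. Its memory consists of $k$, $\chi$, $y$ and a refill counter. The number of states is at most
$$N=n^{S-\sigma'+o(1)},\qquad\sigma':=\frac{\sigma}{2S+1}.$$

### Bounding the Loss

Let $p'\in\mathcal P$ be the true MDP, and put $\theta':=Y_p\mu_{p'}$. This is a convex combination of the rows of $p'-p$, so $|\theta'|\le\rho\le1$. With probability at least $1/|\Theta|$, a trial draws $\theta$ with $|\theta-\theta'|\le\delta$. Condition on this, and for the moment ignore the rule that ends the trial.

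Let $K_t$ be the counts within a pass. Call the pass *good* if it ends with $\omega\le B/4$ and satisfies
$$\omega_t\le B/2,\qquad|Y_{p'}K_t|\le B\sqrt n$$
throughout. By Lemma 11 and (12), a pass that starts with $\omega\le B/4$ is good with conditional probability at least $1-Cne^{-B/C}$. The first pass starts with $\omega=O(1)$. So for small $\delta$, the first $F$ passes are all good with probability at least $1/2$.

In a good pass,
$$\Phi_{p'}(K_t-t\mu_{p'})=(0,\,Y_{p'}K_t,\,GK_t)=O(B\sqrt n).$$
Consequently, during $F$ good passes, $k=k_\theta+(\tau k)\mu_{p'}+O(FB\sqrt n)$. With $u=\tau k/n\in[0,1]$, this gives
$$(\tau k,Y_pk)/n=(u,\,b(\theta)+u\theta')+O(FB/\sqrt n).$$
The error is $O(B\delta^{3/2})=o(\delta)$. Thus $k$ stays in $\mathcal K$, and the trial does not end during these passes.

Let $P_i$ be the number of passes completed in trial $i$, capped at $F$. We have shown that its conditional mean at the start of the trial is at least $F/(2|\Theta|)\ge1/C$. The sum of $P_i$ over trials begun by time $T$ is at most $T/n+F$. So the expected number of these trials is at most $C(T/n+F)$.

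Every refill either begins a trial or follows a completed pass. Hence refills occur at rate at most $C/n$. Inequality (13), with no jumps, bounds the loss by
$$CB/n=N^{-1/(S-\sigma')+o(1)}.$$
For $m\ge S^2/\sigma'$ we have $1/(S-\sigma')>1/S+1/m$. The formula of Theorem 9 therefore fails along a sequence $N\to\infty$.

### Problems with Large $m$ Exist

Take $p$ uniform, $M=m$, and actions $0,\dots,M+1$. Let $I$ consist of the pairs $(s,0)$ for all $s$ and the pairs $(1,i)$ for $1\le i\le M$. Set
$$g(1,i)=e_i/2,\qquad g(1,0)=-\mathbf 1/2,\qquad g(s,0)=0\ \ (s\ne1),$$
and $g=\mathbf 1/2$ off $I$. Let $r=-\langle\mathbf 1,g\rangle/M$ on $I$, and $r=-3/4$ off $I$. Assumptions 1–3 hold with $h=0$ and $\lambda=\mathbf 1/M$. By Lemma 2(b), a small perturbation of $g$ also satisfies Assumption 4. ∎

## Appendix E. Some Properties of Generic Costs and Kakeya Sets

**Proof of Lemma 2** (a) Assumption 2 makes (2) feasible. The support $I$ of a feasible $\mu$ contains a pair for every state, so $Y_p$ has rank $S-1$ on $\mathbb R^I$. A degenerate vertex, with tight constraints $J$, would have $|I|<S+|J|$. Then $\ker Y_p\cap\mathbb R^I$ has dimension at most $|J|$, and $G$ is injective on it for almost every $g$. This contradicts $G\mu=0$. For almost every $r$, no nonbasic reduced cost of any basis vanishes. Together these facts give (i)–(iii).

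For Assumption 4 we follow the convergence half of the Khintchine–Groshev theorem. It suffices to consider $n$ that are powers of two, and costs with $\|\Phi_p^{-1}\|$ below a fixed bound. If $\|k\|_n\le n^{-\epsilon}$, then
$$|k|\le Cn,\qquad |Y''k|\le\sqrt n,\qquad |Gk|\le\eta n^{-\epsilon}.$$
The map $Y''$ has rank $S-1-j$ and does not depend on $g$. So at most $CR^{m+j+1}n^{(S-1-j)/2}$ integer vectors with $R\le|k|<2R$ satisfy the second inequality. Each of them satisfies the third for a set of $g$ of measure at most $C(\eta n^{-\epsilon}/R)^m$.

Summing over dyadic $R\le Cn$ gives measure at most $Cn^\nu\eta^mn^{-m\epsilon}=Cn^{-m\epsilon}$. The Borel–Cantelli lemma finishes the proof.

(b) Here $Y''=0$ and $\nu=S$. Since $\Phi_p$ is invertible, $\|k\|_n$ is comparable to the expression in (6). The counting argument above applies directly to (6).

(c) We use the Subspace Theorem (Schmidt, 1980): given $d$ independent linear forms in $d$ variables with algebraic coefficients, all but finitely many integer points at which their product has absolute value at most $C|k|^{-\epsilon}$ lie in finitely many proper rational subspaces.

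Suppose Assumption 4 fails. Since $G$ vanishes at no nonzero integer vector, there are $\epsilon>0$ and infinitely many distinct $k$, each with $\|k\|_n\le n^{-\epsilon}$ for some $n$. Let $W$ be a minimal rational subspace containing infinitely many of them.

From $\tau$, $G$ and the first $S-1$ coordinates of $Y_p$, choose $\dim W$ forms that include $G$ and are independent on $W$. At each such $k$, their product has absolute value at most $n^\nu\cdot n^{-\nu-\epsilon}\le C|k|^{-\epsilon}$. The Subspace Theorem now contradicts the minimality of $W$. ∎

**Proof of Lemma 6** (a) Take segments covered by $\kappa_D(\delta)$ balls. Each segment crosses a slab $l/2\le u\le(l+1)/2$ with $l\in\mathbb Z$. Translate that piece by a vector of $\frac12\mathbb Z^D$ so that it starts in $\{0\}\times[0,\frac12)^{D-1}$. The pieces meeting any one ball use only $O(1)$ different translations, so $C\kappa_D(\delta)$ balls cover the result. Now dilate by $2$.

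(b) A Besicovitch set dilated by $\sqrt D$ contains the segments in the definition of $\kappa_D$. So the bound on $\kappa_D$ implies $\mathsf K(D)$.

Conversely, suppose that $\kappa_D(\delta)\le\delta^{\sigma-D}$ for some $\sigma>0$ and arbitrarily small $\delta$. We construct functions $b_l$ and scales $\delta_{l+1}\le\delta_l/2$ such that $\delta_l^{\sigma/2-D}$ balls of radius $\delta_l$ cover $X_{b_l}$. Part (a) supplies $b_1$.

Given $b_l$, tile $[-1,1]^{D-1}$ by cubes $\theta_0+a[-1,1]^{D-1}$ with $a\le\delta_l$, assigning boundary points arbitrarily. Take $b$ from part (a) at a scale $\delta_{l+1}$ where the assumed bound holds, and set
$$b_{l+1}(\theta_0+a\theta):=b_l(\theta_0)+a\,b(\theta).$$
Then $X_{b_{l+1}}$ lies within $C\delta_l$ of $X_{b_l}$. It is also contained in $a^{1-D}$ affine images of $X_b$ with bounded Lipschitz constants. So it satisfies the covering bound once $\delta_{l+1}$ is small enough.

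The set of subsequential limits of points $x_l\in X_{b_l}$ is compact and contains a unit segment of every slope in $[-1,1]^{D-1}$. It lies within $2C\delta_l$ of $X_{b_l}$ for each $l$. Finitely many rotated copies of it therefore form a Besicovitch set of lower Minkowski dimension at most $D-\sigma/2$. ∎

## References

E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall/CRC, 1999.

T. Brázdil, A. Kučera, and P. Novotný. Optimizing the expected mean payoff in energy Markov decision processes. arXiv:1607.00678, 2016.

L. Brim, J. Chaloupka, L. Doyen, R. Gentilini, and J.-F. Raskin. Faster algorithms for mean-payoff games. *Formal Methods in System Design*, 38(2):97–118, 2011.

J. W. S. Cassels. *An Introduction to the Geometry of Numbers*. Springer, 1959.

M. Dantam and R. Mayr. Finite-memory strategies for almost-sure Energy-MeanPayoff objectives in MDPs. arXiv:2404.14522, 2024.

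R. O. Davies. Some remarks on the Kakeya problem. *Proceedings of the Cambridge Philosophical Society*, 69:417–421, 1971.

A. Flajolet and P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800, 2015.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.

J. Křetínský, G. A. Pérez, and J.-F. Raskin. Learning-based mean-payoff optimization in an unknown MDP under omega-regular constraints. arXiv:1804.08924, 2018.

R. Kumar and R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. In *Advances in Neural Information Processing Systems*, 2022.

F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 32(6):733–742, 1986.

J. McMahan and X. Zhu. Anytime-constrained reinforcement learning. In *AISTATS*, 2024. arXiv:2311.05511.

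OpenAI. Every four-dimensional Kakeya set has full Hausdorff dimension. Preprint, github.com/openai/math, 2026.

W. M. Schmidt. *Diophantine Approximation*. Lecture Notes in Mathematics 785. Springer, 1980.

R. Singh, A. Gupta, and N. B. Shroff. Learning in Markov decision processes under constraints. Preprint, 2020.

H. Wang and J. Zahl. Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions. arXiv:2502.17655, 2025.
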